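# Wasserstein likelihood and Bayes rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a divergence and a log-likelihood ratio for any two probability laws with finite second moments. They generate the Wasserstein information matrix (WIM) and the Wasserstein score functions, also in models of mutually singular laws. From them we obtain an online Bayes rule. Under a Poincaré inequality, its cumulative squared Wasserstein error, truncated at the Poincaré constant, satisfies a dimension-free oracle inequality for every model, every prior and arbitrarily dependent data. In identifiable parametric models we prove a Bernstein–von Mises theorem whose precision matrix is proportional to the WIM. The response of the posterior mean to displacements of the data attains the Wasserstein–Cramér–Rao bound. The only smoothness needed holds almost everywhere in every Lipschitz model, including ReLU generative models.

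## 1. Introduction

Classical parametric statistics is organized around the log-likelihood ratio. Its mean is the Kullback–Leibler (KL) divergence, its derivative is the score, and the curvature of its mean is the Fisher information matrix. Adding log-likelihoods gives Bayes' rule. This rule has a global guarantee, since the prior controls its cumulative KL error [23]. It also has an exact local description, the Bernstein–von Mises theorem [21].

Li and Zhao [14] developed the infinitesimal part of a parallel theory for the $L^2$-Wasserstein distance $W$. They introduced Wasserstein score functions $\Phi$, the Wasserstein information matrix $G_W$, and a Cramér–Rao bound on the response of an estimator to displacements of the data. They computed $G_W$ for ReLU families that have no Fisher information. They also analyzed the online natural gradient
$$\theta_t=\theta_{t-1}+\tfrac1t\,G_W(\theta_{t-1})^{-1}\Phi(X_t;\theta_{t-1}),\tag{1.1}$$
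assuming that it converges. (We use the sign that makes the true parameter attracting.) Among their closing questions are which divergence and which likelihood belong to the WIM.

There are two obstacles. First, as they observed, $\Phi$ is not a gradient in $\theta$. For $N(\mu,s^2)$ one finds $\partial_s\Phi_\mu-\partial_\mu\Phi_s=(x-\mu)/s$. Second, the laws in a generative model are often mutually singular, so a score defined on one support says nothing about data lying on another. We therefore ask: *Can the Wasserstein score be integrated to a likelihood that is defined for all models, yields a globally convergent online method, and is locally governed by the WIM?*

In this paper we show that it can. We define a likelihood *ratio* for each pair of laws by a variational problem, and we compare each parameter with a random opponent drawn from the current posterior. There are three main results.

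1. The divergence lies between $W^2/16$ and $W^2/2$ in every dimension. Its Hessian is the WIM, and the derivative of the likelihood ratio is the Wasserstein score (Theorems 2 and 6).
2. The Bayes rule satisfies an oracle inequality in which both the loss and the approximation error are Wasserstein distances (Theorem 8). No densities, identifiability, convexity or mixing are needed. The noise level is a Poincaré constant, and it cannot be replaced by a quantity of smaller order (Proposition 11).
3. The posterior is asymptotically normal with covariance proportional to $G_W^{-1}/n$. Its center follows the linearization of (1.1), and its mean is Wasserstein efficient for displacements of size $n^{-1/2}$ (Theorem 12 and Corollary 13).

| | Fisher statistics | Wasserstein statistics |
|---|---|---|
| Divergence | $\mathrm{KL}$ | $D_W$ |
| Log-likelihood ratio | $\log(dQ/dP)$ | $\Lambda_{P,Q}$ |
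| Its derivative | Fisher score | Wasserstein score |
| Basic hypothesis | dominated model | Poincaré inequality |
| Approximation error | $\mathrm{KL}$ | $W^2$ |
| Posterior covariance | $G_F^{-1}/n$ | $\tau G_W^{-1}/n$ |

*Table 1. The two likelihood theories. Here $\tau$ is the temperature of the Bayes rule.*

In the literature, roots of the Wasserstein score equation are studied for affine deformation and location-scale families in [1, 18]. García Trillos, Jaffe and Sen [12] introduce differentiability in the Wasserstein sense. They prove efficiency of the minimum distance estimator in dimension one, and in higher dimension under further technical assumptions. These works concern point estimators for independent samples. Posteriors built from a fixed loss appear in [6], and posteriors built from the empirical Wasserstein distance in [5]. Baraud [3, 4] builds estimators and posteriors from pairwise tests, for losses that include $W_1$. Potentials between pairs of candidates serve as $W_1$ discriminators in [8, 20], and quadratic potentials are used to compare candidates on a bounded set in [24]. To our knowledge, neither an online oracle inequality in $W^2$ for general models nor a Bernstein–von Mises theorem governed by the WIM in singular models was known.

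Several ingredients are borrowed. The functional $J$ below is the quadratic form of the Sobolev discrepancy [17]. Our lower bound on $D_W$ uses Minty's parametrization [16] and is close to comparisons between Zolotarev and Wasserstein distances [7]. The update is multiplicative weights [11] for an antisymmetric game, with truncated increments in the spirit of [9]. The link between Bayesian filtering and the Fisher natural gradient is due to Ollivier [19]. Poincaré inequalities are known to be equivalent to transport–variance inequalities [15] and to give fast rates for transport maps [10].

Section 2 constructs the divergence and the likelihood ratio. Section 3 introduces the Bayes rule and proves its global convergence. Section 4 treats asymptotic normality and efficiency. The longer proofs are in the appendices.

## 2. Wasserstein divergence and likelihood ratios

Let $\mathcal P_2$ be the set of laws on $\mathbb R^m$ with finite second moment. We write $Pf=\int f\,dP$, $\|\cdot\|_P$ for the norm of $L^2(P)$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Unless stated otherwise, $c$ and $C$ are positive numerical constants.

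For $f\in C^1(\mathbb R^m)$, let $\kappa(f)$ be the Lipschitz constant of $\nabla f$. If $\|\xi\|_2\le\eta$, then
$$\mathbb E|f(X+\xi)-f(X)-\nabla f(X)\cdot\xi|\le\tfrac12\kappa(f)\eta^2,\qquad \|\nabla f(X+\xi)-\nabla f(X)\|_2\le\kappa(f)\eta.\tag{2.1}$$
In particular, with $w=W(P,Q)$,
$$|Qf-Pf|\le\|\nabla f\|_P\,w+\tfrac12\kappa(f)w^2,\qquad \big|\|\nabla f\|_Q-\|\nabla f\|_P\big|\le\kappa(f)w.\tag{2.2}$$

The Poincaré constant $C_{\rm PI}(P)\in[0,\infty]$ is the least constant such that $\operatorname{Var}_Pf\le C_{\rm PI}(P)\|\nabla f\|_P^2$ for all $f\in C_c^\infty$. By cutoff and mollification, the inequality extends to all $f$ with $\kappa(f)<\infty$.

### 2.1. Divergence function

**Definition 1 (Wasserstein divergence and likelihood ratio).** For $P,Q\in\mathcal P_2$, set
$$J_{P,Q}(f)=Qf-Pf-\tfrac14\big(\|\nabla f\|_P^2+\|\nabla f\|_Q^2\big),\qquad D_W(P,Q)=\sup_{\kappa(f)\le1}\,(1-\kappa(f))\,J_{P,Q}(f).$$
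For $P\neq Q$, a *Wasserstein log-likelihood ratio* $\Lambda_{P,Q}$ is a maximizer normalized by $P\Lambda_{P,Q}+Q\Lambda_{P,Q}=0$. We put $\Lambda_{P,P}=0$.

Large values of $\Lambda_{P,Q}$ favor $Q$. Maximizing $J$ alone is a finite-difference version of the Poisson equation for the Wasserstein score, and its value is infinite for laws with separated supports. The factor $1-\kappa(f)$ makes the problem finite and controls the solution away from the supports.

**Theorem 2 (Comparison with the Wasserstein distance).** *Let $w=W(P,Q)$. Then*
$$w^2/16\le D_W(P,Q)\le w^2/2.\tag{2.3}$$
*Log-likelihood ratios exist, and each of them satisfies*
$$\kappa(\Lambda)\le\tfrac{11}{12},\qquad \|\nabla\Lambda\|_P,\ \|\nabla\Lambda\|_Q\le3w,\qquad w^2/32\le Q\Lambda\le2w^2.\tag{2.4}$$
*They can be chosen jointly Borel in $(P,Q,x)$, with $\Lambda_{Q,P}=-\Lambda_{P,Q}$.*

*Proof.* Assume $w>0$. Let $(X,Y)$ be any coupling of $P$ and $Q$. Put $U=Y-X$ and
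$$S(f)=\|\nabla f(X)-U\|_2^2+\|\nabla f(Y)-U\|_2^2.$$
Taylor expansion from $X$ and from $Y$ to their midpoint gives
$$\big|f(Y)-f(X)-\tfrac12(\nabla f(X)+\nabla f(Y))\cdot U\big|\le\tfrac14\kappa(f)|U|^2.$$
Completing the square, we obtain
$$\big|J_{P,Q}(f)-\tfrac12\|U\|_2^2+\tfrac14S(f)\big|\le\tfrac14\kappa(f)\|U\|_2^2.\tag{2.5}$$
Hence, for $\kappa=\kappa(f)\le1$,
$$(1-\kappa)J_{P,Q}(f)\le\big(\tfrac12-\tfrac\kappa4\big)\|U\|_2^2-\tfrac{1-\kappa}4S(f).\tag{2.6}$$
From now on let the coupling be optimal. Then (2.6) gives the upper bound in (2.3).

There is a proper lower semicontinuous convex function $\phi$ with $Y\in\partial\phi(X)$ almost surely [22, Theorem 2.12]. Its Moreau envelope $e(p)=\min_x\{\phi(x)+|p-x|^2/2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla e(X+Y)=Y$. Set $g(x)=e(2x)-|x|^2$ and $M=(X+Y)/2$. Then $\kappa(g)\le2$ and $\nabla g(M)=U$.

Both functions $k=|x|^2\pm g$ are convex with $4$-Lipschitz gradient. They therefore satisfy
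$$k(y)-k(x)-\nabla k(x)\cdot(y-x)\ge\tfrac18|\nabla k(y)-\nabla k(x)|^2.$$
Use the plus sign at $(x,y)=(M,Y)$ and the minus sign at $(M,X)$. This gives
$$g(Y)-g(M)\ge\tfrac14|U|^2+\tfrac18|\nabla g(Y)|^2,\qquad g(M)-g(X)\ge\tfrac14|U|^2+\tfrac18|\nabla g(X)|^2.$$
Thus $J_{P,Q}(g/4)\ge w^2/8$ and $\kappa(g/4)\le1/2$, which proves the lower bound.

If $\kappa(f)\le1$ and $J_{P,Q}(f)\ge0$, then (2.5) gives $J_{P,Q}(f)\le3w^2/4$ and $S(f)\le3w^2$. So $\|\nabla f\|_P$ and $\|\nabla f\|_Q$ are at most $3w$. After normalization, such functions have a common quadratic bound, and their gradients have a common linear bound. The Arzelà–Ascoli theorem, dominated convergence and lower semicontinuity of $\kappa$ show that the normalized maximizers form a nonempty compact set for local $C^1$ convergence.

For a maximizer, $w^2/16\le(1-\kappa)\,3w^2/4$, so $\kappa\le11/12$. Also $2Q\Lambda=(Q-P)\Lambda$. This is at least $D_W(P,Q)$, and at most $4w^2$ by (2.2).

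Finally, the set of triples $(P,Q,\Lambda)$ is Borel with compact sections. It has a Borel selection by the Arsenin–Kunugui theorem [13, Theorem 18.18]. Use this selection when $P$ precedes $Q$ in a Borel linear order of $\mathcal P_2$, and extend it by antisymmetry. ∎

We fix such a choice. All results below hold for every choice.

Let $R$ be a third law, and put $a=W(R,Q)$ and $b=W(R,P)$. By (2.2) and (2.4), $R\Lambda_{P,Q}\ge w^2/32-3wa-a^2/2$. Since $|a-b|\le w\le a+b$, the same estimates yield
$$R\Lambda_{P,Q}\ge\frac{b^2}{128}-145a^2,\qquad |R\Lambda_{P,Q}|\le6(a+b)^2,\qquad\|\nabla\Lambda_{P,Q}\|_R\le4(a+b).\tag{2.7}$$

The likelihood ratio is also stable, uniformly over all laws and dimensions.

**Proposition 3 (Stability).** *Let $w=W(P,Q)$, $\delta=W(Q,Q')$, $f=\Lambda_{P,Q}$ and $f'=\Lambda_{P,Q'}$. Then*
$$\|\nabla f-\nabla f'\|_Q^2\le C\delta(w+\delta),\qquad |Q(f-f')|\le C\delta^{1/2}(w+\delta)^{3/2}.$$

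The proof is given in Appendix A.

### 2.2. Score functions and the information matrix

Consider a model $(P_\theta)_{\theta\in\Theta}$ with $\Theta\subset\mathbb R^d$. Let $\mathrm{Tan}_P$ be the closure of $\{\nabla\varphi:\varphi\in C_c^\infty\}$ in $L^2(P;\mathbb R^m)$. The following is a coupling version of the differentiability condition in [12].

**Definition 4 (Differentiability, WIM and score).** The model is *differentiable* at an interior point $\theta$ if there are a matrix field $v=(v_1,\dots,v_d)$, with $v_i\in\mathrm{Tan}_{P_\theta}$, and couplings $(X,X_h)$ of $P_\theta$ and $P_{\theta+h}$ such that
$$\|X_h-X-v(X)h\|_2=o(|h|).$$
The WIM is $G_W(\theta)=P_\theta(v^{\mathsf T}v)$. If $C_{\rm PI}(P_\theta)<\infty$, the score $\Phi_i$ is the limit in $L^2(P_\theta)$ of $\varphi_j-P_\theta\varphi_j$, where $\varphi_j\in C_c^\infty$ and $\nabla\varphi_j\to v_i$.

The Poincaré inequality shows that this limit exists and does not depend on the sequence. It also gives
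$$\Sigma:=P_\theta(\Phi\Phi^{\mathsf T})\preceq C_{\rm PI}(P_\theta)\,G_W(\theta).\tag{2.8}$$
For smooth positive densities, $v_i=\nabla\Phi_i$ and $-\nabla\cdot(p_\theta\nabla\Phi_i)=\partial_ip_\theta$. So these are the objects of [14].

**Proposition 5 (Existence of the WIM).** *If $\theta\mapsto P_\theta$ is Lipschitz from an open subset of $\mathbb R^d$ to $(\mathcal P_2,W)$, then the model is differentiable almost everywhere.*

This follows from the one-parameter theory of [2], as shown in Appendix A.

**Theorem 6 (Local expansion).** *Let the model be differentiable at $\theta_*$. Write $P_h$ for $P_{\theta_*+h}$, $G=G_W(\theta_*)$ and $|h|_G^2=h^{\mathsf T}Gh$. As $s=|h|+|h'|\to0$, both $2D_W(P_{h'},P_h)$ and $W^2(P_{h'},P_h)$ equal $|h-h'|_G^2+o(s^2)$.*

*Suppose also that $G\succ0$, that $C_{\rm PI}(P_0)<\infty$, and that $|h-h'|\ge\epsilon s$ for a fixed $\epsilon>0$. Then $\Lambda=\Lambda_{P_{h'},P_h}$ satisfies $\kappa(\Lambda)\to0$ and*
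$$\|\nabla\Lambda-v(h-h')\|_{P_0}=o(s),\qquad\|\Lambda-(h-h')\cdot\Phi\|_{P_0}=o(s),$$
$$P_0\Lambda=\tfrac12\big(|h'|_G^2-|h|_G^2\big)+o(s^2).$$

*Proof.* Glue the two couplings along $X$. Put $k=h-h'$ and $U=X_h-X_{h'}$, so that $\|U-v(X)k\|_2=o(s)$.

Given $\gamma>0$, choose $\varphi_i\in C_c^\infty$ with $\sum_i\|\nabla\varphi_i-v_i\|_{P_0}^2\le\gamma$. The function $f=k\cdot\varphi$ has $\kappa(f)=O(s)$. For the coupling $(X_{h'},X_h)$ it has $S(f)\le2\gamma s^2+o(s^2)$. Since $\gamma$ is arbitrary, (2.5) gives
$$2D_W(P_{h'},P_h)\ge\|U\|_2^2-o(s^2).$$
Together with $2D_W\le W^2\le\|U\|_2^2$, this proves the first assertion.

Now apply (2.6) to $\Lambda$ and use $1-\kappa(\Lambda)\ge1/12$. We obtain
$$\kappa(\Lambda)\|U\|_2^2+S(\Lambda)=o(s^2).$$
Under the additional hypotheses $\|U\|_2$ is of order $s$, so $\kappa(\Lambda)\to0$. The gradient expansion then follows from (2.1). Another use of (2.1) gives
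$$(P_h-P_0)\Lambda=k^{\mathsf T}Gh+o(s^2),\qquad(P_{h'}-P_0)\Lambda=k^{\mathsf T}Gh'+o(s^2).$$
Adding these and using the normalization of $\Lambda$ gives the formula for $P_0\Lambda$. Finally, the Poincaré inequality and the definition of $\Phi$ give
$$\|\Lambda-P_0\Lambda-k\cdot\Phi\|_{P_0}^2\le C_{\rm PI}(P_0)\,\|\nabla\Lambda-vk\|_{P_0}^2.\qquad∎$$

### 2.3. Analytic examples

**Example 1 (Location families).** Let $P_\theta$ be the translate with mean $\theta$ of a fixed law. A linear function attains the upper bound in (2.3), and (2.6) shows that it is the only normalized maximizer. Thus
$$\Lambda_{P_{\theta'},P_\theta}(x)=\tfrac12|x-\theta'|^2-\tfrac12|x-\theta|^2.$$
For $N(\theta,I)$ this is the classical log-likelihood ratio. The formula also holds for Dirac masses.

**Example 2 (A ReLU family).** Let $P_\theta$ be the law of $\max(Z,\theta)$, where $Z\sim N(0,1)$. Coupling through $Z$ gives $v=\mathbf 1_{\{\theta\}}$. This is the limit of the derivatives of $\varphi(j(x-\theta))/j$, where $\varphi\in C_c^\infty$ and $\varphi'(0)=1$. Hence $G_W(\theta)=\mathbb P(Z\le\theta)$, as in [14], while $\Phi=0$. In singular models, therefore, $v$ cannot be recovered from $\Phi$.

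**Example 3 (Generative networks).** Let $P_\theta$ be the law of $g_\theta(Z)$, where $Z$ is a standard Gaussian vector and $g_\theta$ is a ReLU network with bounded parameters. The model is Lipschitz. The Gaussian Poincaré inequality gives $C_{\rm PI}(P_\theta)\le\operatorname{Lip}(g_\theta)^2$. So the WIM and the scores exist almost everywhere, for any depth and any dimensions.

For instance, take $g_\theta(z)=(Mz+\theta)_+$, where $M$ is a fixed matrix with nonzero rows. Comparing means gives $W(P_\theta,P_{\theta'})\ge c_\Theta|\theta-\theta'|$ on a compact set $\Theta$. This model is identifiable, and $G_W\succ0$ wherever it exists.

## 3. Wasserstein Bayes rule

### 3.1. Global convergence

Let $Y_1,Y_2,\dots$ be observations adapted to a filtration $(\mathcal F_t)$. Let $R_t\in\mathcal P_2$ be the conditional law of $Y_t$ given $\mathcal F_{t-1}$. In this section $\Theta$ is any measurable space. Each $\theta$ proposes a law $P_{\theta,t}\in\mathcal P_2$ for $Y_t$, jointly measurable in $\theta$ and $\mathcal F_{t-1}$.

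Fix $\sigma>0$ and set
$$B=A\sigma^2,\qquad\tau=A^2\sigma^2,\qquad\psi(x)=\max\{-B,\min\{x,B\}\}.$$
Here $A\ge24$ is a numerical constant, taken large enough in the proofs of Lemma 9, Theorem 8 and Lemma 15. Both $\psi(x)$ and $x-\psi(x)$ are $1$-Lipschitz, and
$$|x-\psi(x)|\le\frac{x^2}{4B},\qquad|\psi(x)-\psi(y)|^2\le2B|x-y|.\tag{3.1}$$

**Definition 7 (Wasserstein likelihood and posterior).** Starting from a prior $\pi_0$, define
$$\ell_t(y;\theta)=\int\psi\big(\Lambda_{P_{\theta',t},P_{\theta,t}}(y)\big)\,\pi_{t-1}(d\theta'),\qquad\pi_t(d\theta)\propto e^{\ell_t(Y_t;\theta)/\tau}\,\pi_{t-1}(d\theta).$$

By Example 1, for the family $N(\theta,\tau I)$ this is the classical Bayes rule, apart from the truncation $\psi$.

**Theorem 8 (Oracle inequality).** *Let $\eta_t=\inf\{W(R_t,P):C_{\rm PI}(P)\le\sigma^2\}$. Fix a probability measure $\rho$ on $\Theta$ and $x>0$. With probability at least $1-e^{-x}$, simultaneously for all $n$,*
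$$\sum_{t=1}^n\int\big(W^2(R_t,P_{\theta,t})\wedge\sigma^2\big)\,\pi_{t-1}(d\theta)\le C\sigma^2\big(\mathrm{KL}(\rho\|\pi_0)+x\big)+C\sum_{t=1}^n\Big(\int W^2(R_t,P_{\theta,t})\,\rho(d\theta)+\eta_t^2\Big).\tag{3.2}$$

The left side is the error made by predicting each $R_t$ with a draw from the current posterior. Some truncation is necessary, because the first prediction can be arbitrarily bad.

If the data satisfy the Poincaré inequality with constant $\sigma^2$, then $\eta_t=0$ and the model is arbitrary. If the model satisfies it, then $\eta_t^2$ is bounded by the integral next to it and the data are arbitrary.

The proof rests on an estimate for one comparison.

**Lemma 9 (One observation).** *Let $X\sim P$ with $C_{\rm PI}(P)\le\sigma^2$, and let $\|\xi\|_2\le\eta$. Put $a=W(P,Q)$, $b=W(P,Q')$ and $T=\psi(\Lambda_{Q',Q}(X+\xi))$. For all large $A$, with constants independent of $A$,*
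$$\mathbb ET\ge c\,(b^2\wedge B)-C(a^2+\eta^2),\qquad\mathbb ET^2\le CB\,\big((a^2+b^2+\eta^2)\wedge B\big).$$

*Proof.* Write $\Lambda(X+\xi)=\mu+y+z$, where $\mu=P\Lambda$ and $y=\Lambda(X)-\mu$. Let $q=a^2+b^2+\eta^2$. By (2.7), the Poincaré inequality and (2.1),
$$|\mu|\le Cq,\qquad\mathbb Ey=0,\qquad\mathbb Ey^2\le C\sigma^2q,\qquad\mathbb E|z|\le C\eta\sqrt q.$$
Compare $T$ with $\psi(y)$ and use (3.1). This gives $|\mathbb ET|\le Cq$ and $\mathbb ET^2\le CBq$. Since $|T|\le B$, the second inequality follows. So does the first when $a^2+\eta^2\ge c_1b^2$, for any fixed $c_1>0$.

Suppose $a^2+\eta^2<c_1b^2$. For small $c_1$, (2.7) gives $\mu\ge b^2/256$. We then have $\mathbb E|z|\le\mu/16$ and $\mathbb Ey^2\le C\sigma^2\mu$.

If $\mu\le B/2$, then $\psi(\mu+y)\ge\mu+y-y^2/(2B)$. Hence $\mathbb ET\ge\mu/2$ for large $A$.

If $\mu>B/2$, then $\mathbb E|y|\le\mu/16$ for large $A$. Moreover, for all $p\ge0$,
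$$\psi(\mu-p)\ge B/2-2Bp/\mu.$$
Indeed, the right side is at most $-B$ when $p\ge3\mu/4$, and otherwise $\mu-p\ge\frac B2(1-p/\mu)$. Taking $p=|y|+|z|$ gives $\mathbb ET\ge B/4$. ∎

*Proof of Theorem 8.* Let $\mathbb E_{t-1}$ denote conditional expectation given $\mathcal F_{t-1}$. Put
$$a_t(\theta)=W(R_t,P_{\theta,t}),\qquad\mathcal L_t=\int(a_t^2\wedge B)\,d\pi_{t-1}.$$
For $\eta>\eta_t$, apply Lemma 9 with a law $P$ within distance $\eta$ of $R_t$. Use the triangle inequality and let $\eta\downarrow\eta_t$. For $T=\psi(\Lambda_{P_{\theta',t},P_{\theta,t}}(Y_t))$ we obtain
$$\mathbb E_{t-1}T\ge c\,(a_t(\theta')^2\wedge B)-C(a_t(\theta)^2+\eta_t^2),$$
$$\mathbb E_{t-1}T^2\le CB\,\big(a_t(\theta')^2\wedge B+a_t(\theta)^2\wedge B+\eta_t^2\big).$$

Let $H(\theta)=\ell_t(Y_t;\theta)/\tau$. Then $|H|\le1$, and antisymmetry gives $\int H\,d\pi_{t-1}=0$. Let $q_t$ be the density $d\pi_t/d\pi_0$ given by Definition 7. Since $e^y\le1+y+y^2$ for $|y|\le1$,
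$$\frac{q_{t-1}(\theta)}{q_t(\theta)}=e^{-H(\theta)}\int e^H\,d\pi_{t-1}\le1-H(\theta)+H(\theta)^2+3\int H^2\,d\pi_{t-1}.$$
By Jensen's inequality, the two quadratic terms have conditional mean at most $C(\mathcal L_t+a_t(\theta)^2+\eta_t^2)/(A\tau)$. For large $A$ we conclude that
$$\mathbb E_{t-1}\frac{q_{t-1}(\theta)}{q_t(\theta)}\le\exp\Big(\frac{-c\mathcal L_t+C(a_t(\theta)^2+\eta_t^2)}\tau\Big).$$
Therefore
$$M_n(\theta)=\frac1{q_n(\theta)}\exp\Big(\frac1\tau\sum_{t\le n}\big[c\mathcal L_t-C(a_t(\theta)^2+\eta_t^2)\big]\Big)$$
is a positive supermartingale starting at $1$, and so is $\int M_n\,d\rho$.

By Ville's and Jensen's inequalities, with probability at least $1-e^{-x}$ we have $\int\log M_n\,d\rho\le x$ for all $n$. The theorem follows, because $\int\log q_n\,d\rho\le\mathrm{KL}(\rho\|\pi_0)$. ∎

### 3.2. Generative models and the Poincaré constant

**Corollary 10 (Learning a generator from one trajectory).** *Let $Y_t=g_{\theta_*}(u_t,Z_t)$. Here the input $u_t$ is $\mathcal F_{t-1}$-measurable, $Z_t$ is standard Gaussian and independent of $\mathcal F_{t-1}$, and $g_{\theta_*}(u,\cdot)$ is $\sigma$-Lipschitz. Let $P_{\theta,t}\in\mathcal P_2$ be the conditional law of $g_\theta(u_t,Z_t)$, and take the uniform prior. Each of the following holds with probability at least $1-e^{-x}$.*

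1. *If $\Theta$ has $N$ elements, the left side of (3.2) is at most $C\sigma^2(\log N+x)$ for all $n$.*
2. *Let $\Theta\subset\mathbb R^d$ be a convex body with $W(P_{\theta,t},P_{\theta_*,t})\le L|\theta-\theta_*|$. For a given $n$, the left side of (3.2) is at most*
$$C\sigma^2\Big(d\log\big(e+nL^2\operatorname{diam}(\Theta)^2/\sigma^2\big)+x\Big).$$

*Proof.* We have $\eta_t=0$. In the first case take $\rho=\delta_{\theta_*}$. In the second take $\rho$ uniform on $\theta_*+\lambda(\Theta-\theta_*)$, where $\lambda^{-2}=e+nL^2\operatorname{diam}(\Theta)^2/\sigma^2$. ∎

Neither the latent dimension nor the sample dimension appears, and the inputs may be chosen by an adversary. The next result shows that the Poincaré constant is the correct noise level near every law.

**Proposition 11 (Necessity of the Poincaré inequality).** *Let $P\in\mathcal P_2$, $0<\gamma<C_{\rm PI}(P)$ and $b>0$. For all large $n$ there are laws $P_\pm$ with $\frac12\le dP_\pm/dP\le\frac32$ and the following property. Any randomized predictors $\widehat P_t$, based on $t-1$ independent observations, satisfy*
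$$\max_\pm\ \mathbb E_{P_\pm}\sum_{t\le n}\big(W^2(\widehat P_t,P_\pm)\wedge b\big)\ge\gamma/32.$$

*Proof.* Choose $\varphi\in C_c^\infty$ with $\operatorname{Var}_P\varphi=1$ and $\|\nabla\varphi\|_P^2<1/\gamma$. Set $\delta=1/(4\sqrt n)$ and $P_\pm=(1\pm\delta(\varphi-P\varphi))P$. Then $w=W(P_+,P_-)\to0$ and $(P_+-P_-)\varphi=2\delta$. So (2.2) gives $w^2\ge\gamma/(4n)$ for large $n$.

Also $\mathrm{KL}(P_\pm^n\|P^n)\le n\delta^2=1/16$. By Pinsker's inequality, $P_+^n$ and $P_-^n$ are at total variation distance at most $1/2$. For large $n$, the two losses of any prediction sum to at least $w^2/2$. Averaged over the sign, the expected loss at each step is therefore at least $w^2/8$. ∎

The density bounds imply $C_{\rm PI}(P_\pm)\le3C_{\rm PI}(P)$. Thus Theorem 8 is optimal up to a numerical factor on these models. If $C_{\rm PI}(P)=\infty$, no bound independent of $n$ holds for all two-point models near $P$.

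## 4. Asymptotic normality and Wasserstein efficiency

We return to a fixed model $(P_\theta)$ and make the following assumptions.

- **(H1)** The set $\Theta\subset\mathbb R^d$ is compact, and $\theta\mapsto P_\theta$ is continuous. The point $\theta_*$ is interior, and $P_\theta\ne P_{\theta_*}$ for $\theta\ne\theta_*$.
- **(H2)** The model is differentiable at $\theta_*$, with $G=G_W(\theta_*)\succ0$ and $C_{\rm PI}(P_{\theta_*})\le\sigma^2$.
- **(H3)** The prior has a bounded density that is continuous and positive at $\theta_*$.

Wasserstein efficiency concerns displacements of the data, so we include them in the statement. For each $n$, we observe $Y_t=X_t+\xi_t$ for $t\le n$. The pairs $(X_t,\xi_t)$ are adapted, $X_t\sim P_{\theta_*}$ is independent of $\mathcal F_{t-1}$, and for a fixed $K$,
$$\mathbb E\big[|\xi_t|^2\mid\mathcal F_{t-1}\big]\le K/n.\tag{4.1}$$
The displacement $\xi_t$ may depend on $X_t$ and on the past. It may move the data off the support of every law in the model.

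**Theorem 12 (Wasserstein Bernstein–von Mises theorem).** *Assume (H1)–(H3) and (4.1), and put*
$$\widehat\theta_n=\theta_*+\frac1nG^{-1}\sum_{t=1}^n\big(\Phi(X_t)+v(X_t)^{\mathsf T}\xi_t\big).\tag{4.2}$$
*Let $\bar\theta_n$ be the mean of the posterior $\pi_n$. Then, in probability,*
$$\Big\|\pi_n-N\Big(\widehat\theta_n,\frac\tau nG^{-1}\Big)\Big\|_{\rm TV}\to0,\qquad\sqrt n\,(\bar\theta_n-\widehat\theta_n)\to0.$$

The proof is in Appendix B. Its main difficulty is that the likelihood depends on the earlier posteriors. Theorem 6 alone would leave errors of order $o(1/t)$ at step $t$, and these need not be summable. Proposition 3 shows that the early errors are almost constant on the scale $n^{-1/2}$, so that they cancel in the normalization.

**Remark.** When $\xi_t=0$, the centers satisfy
$$\widehat\theta_t=\widehat\theta_{t-1}+\tfrac1tG^{-1}\big(\Phi(X_t)-G(\widehat\theta_{t-1}-\theta_*)\big),$$
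which is (1.1) with its mean drift linearized at $\theta_*$. In general, the derivative of (4.2) in $\xi_t$ is $G^{-1}v(X_t)^{\mathsf T}/n$. The expected Gram matrices of these derivatives sum to $G^{-1}/n$, the Wasserstein–Cramér–Rao bound of [14].

Call an estimator $T_n$ *regular* if, under independent sampling from $P_{\theta_*+h/\sqrt n}$, the variable $\sqrt n(T_n-\theta_*)-h$ has a limit law that does not depend on $h$. These alternatives need not be contiguous.

**Corollary 13 (Wasserstein efficiency).** *Assume (H1)–(H3), and let $a\in\mathbb R^d\setminus\{0\}$.*

1. *The estimator $\bar\theta_n$ is regular, with limit $N(0,G^{-1}\Sigma G^{-1})$. This covariance is at most $\sigma^2G^{-1}$.*
2. *For all displacements satisfying (4.1) with $K=1$,*
$$\sqrt n\,\big|a\cdot\big(\bar\theta_n(X+\xi)-\bar\theta_n(X)\big)\big|\le(a^{\mathsf T}G^{-1}a)^{1/2}+o_{\mathbb P}(1).$$
3. *No regular estimator satisfies assertion 2 with a smaller constant.*

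*Proof.* Independent copies of the coupling in Definition 4 realize a sample from $P_{\theta_*+h/\sqrt n}$ as $X_t+\xi_t$, with $\|\sqrt n\,\xi_t-v(X_t)h\|_2\to0$. Then $n^{-1/2}\sum_tv(X_t)^{\mathsf T}\xi_t\to Gh$ in probability. Theorem 12, the central limit theorem and (2.8) give assertion 1.

For general displacements put $b_t=\mathbb E_{t-1}[v(X_t)^{\mathsf T}\xi_t]$. We claim that
$$n^{-1/2}\sum_{t\le n}\big(v(X_t)^{\mathsf T}\xi_t-b_t\big)\to0\quad\text{in }L^1.\tag{4.3}$$
The part of $v$ on $\{|v|\le M\}$ contributes a martingale with second moment at most $M^2K/n$. The rest contributes at most $2\sqrt K\,\|v\mathbf 1_{|v|>M}\|_{P_{\theta_*}}$ in $L^1$. Letting $n\to\infty$ and then $M\to\infty$ proves the claim. For $K=1$, the Cauchy–Schwarz inequality gives $|a^{\mathsf T}G^{-1}b_t|\le(a^{\mathsf T}G^{-1}a/n)^{1/2}$. Assertion 2 now follows from Theorem 12.

Finally, take $h=\lambda G^{-1}a/(a^{\mathsf T}G^{-1}a)^{1/2}$ with $0<\lambda<1$. For large $n$, the displacements of the first paragraph satisfy (4.1) with $K=1$. For a regular estimator, they translate the limit law of $\sqrt n\,a\cdot(T_n-\theta_*)$ by $a\cdot h$. So the constant in assertion 2 is at least $a\cdot h=\lambda(a^{\mathsf T}G^{-1}a)^{1/2}$. Let $\lambda\uparrow1$. ∎

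Since $\tau>\sigma^2$, the limiting posterior covariance dominates the sampling covariance of its mean. Posterior uncertainty is therefore asymptotically conservative.

## 5. Discussions

We have constructed a divergence and a likelihood for the WIM. They do not depend on a parametrization or on a dominating measure. The resulting Bayes rule converges globally under a Poincaré inequality, and its local behavior is described by the score functions and the information matrix of Li and Zhao.

Several questions remain. We have not characterized $D_W$ axiomatically, and other damping factors may work as well. Our guarantees are statistical, and we give no efficient algorithm for computing $\Lambda_{P,Q}$ or the posterior. Theorem 12 requires identifiable coordinates, while Theorem 8 does not. It would be useful to describe the posterior where the rank of the WIM changes. Finally, Corollary 13 measures sensitivity by displacements of size $n^{-1/2}$. We make no claim about the expected squared gradient of $\bar\theta_n$, or about global convergence of the point iteration (1.1) itself.

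## Appendix A. Proofs in section 2

*Proof of Proposition 3.* If $\delta\ge c_0w$ for a fixed $c_0>0$, both estimates follow from (2.7). So assume $\delta<c_0w$, with $c_0$ small.

By (2.2) and (2.4), for $\phi\in\{f,f'\}$ the norms of $\nabla\phi$ under $P$, $Q$ and $Q'$ are at most $Cw$, and
$$|J_{P,Q}(\phi)-J_{P,Q'}(\phi)|\le Cw\delta.$$
Put $j=J_{P,Q}(f)$, $j'=J_{P,Q}(f')$, $\alpha=1-\kappa(f)$ and $\alpha'=1-\kappa(f')$. Then $\alpha,\alpha'\in[1/12,1]$. The optimality of $f$ and of $f'$ gives
$$D_W(P,Q)=\alpha j\ge\alpha'j'\ge D_W(P,Q)-Cw\delta.$$
For small $c_0$, it follows that $0<j,j'\le3w^2/4$.

Let $\mathcal S=\|\nabla(f-f')\|_P^2+\|\nabla(f-f')\|_Q^2$. Test the variational problem with $(f+f')/2$. Since $\kappa$ is convex and $J$ is quadratic,
$$D_W(P,Q)\ge\frac{\alpha+\alpha'}2\Big(\frac{j+j'}2+\frac{\mathcal S}{16}\Big)\ge\sqrt{\alpha\alpha'}\Big(\sqrt{jj'}+\frac{(\sqrt j-\sqrt{j'})^2}2+\frac{\mathcal S}{16}\Big).$$
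We also have $\sqrt{\alpha j\,\alpha'j'}\ge\alpha'j'\ge D_W(P,Q)-Cw\delta$. Hence
$$\mathcal S+(\sqrt j-\sqrt{j'})^2\le Cw\delta,$$
which proves the first estimate.

It also shows that $j$ and $j'$ differ by at most $C\delta^{1/2}w^{3/2}$, and that the same holds for their quadratic parts. Therefore $|(Q-P)(f-f')|\le C\delta^{1/2}w^{3/2}$. By the normalizations, $|(Q+P)(f-f')|=|(Q'-Q)f'|\le Cw\delta$. Adding the two bounds proves the second estimate. ∎

*Proof of Proposition 5.* Let $L$ be the Lipschitz constant of the model. Let $\mathcal D\subset C_c^\infty$ be a countable rational vector space that is dense for the $C^1$ norm. By Rademacher's theorem, all maps $\theta\mapsto P_\theta\varphi$ with $\varphi\in\mathcal D$ are differentiable on a common Borel set of full measure.

On this set, (2.2) gives $|\partial_iP_\theta\varphi|\le L\|\nabla\varphi\|_{P_\theta}$. The Riesz theorem provides unique $v_i\in\mathrm{Tan}_{P_\theta}$ with $\partial_iP_\theta\varphi=P_\theta(\nabla\varphi\cdot v_i)$. For each $u\in\mathbb R^d$, the quantity
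$$\|vu\|_{P_\theta}^2=\sup_{\varphi\in\mathcal D}\big\{2\partial_uP_\theta\varphi-\|\nabla\varphi\|_{P_\theta}^2\big\}$$
is Borel in $\theta$.

We use the following fact [2, Theorem 8.3.1 and Proposition 8.4.5]. A Lipschitz curve $\mu_s$ in $\mathcal P_2$ solves the continuity equation with a field that, for almost every $s$, belongs to $\mathrm{Tan}_{\mu_s}$ and has norm $\lim_{r\to0}W(\mu_{s+r},\mu_s)/|r|$. On lines of direction $u$, uniqueness identifies this field with $vu$. By Fubini's theorem, for almost every $\theta$ and all rational $u$,
$$W(P_{\theta+ru},P_\theta)/|r|\to\|vu\|_{P_\theta}\qquad(r\to0).$$
The Lipschitz property makes this convergence uniform over unit vectors $u$. Thus $W(P_{\theta+h},P_\theta)=\|vh\|_{P_\theta}+o(|h|)$.

Let $(X,X_h)$ be an optimal coupling. For $\varphi\in\mathcal D$, (2.1) gives
$$\mathbb E[\nabla\varphi(X)\cdot(X_h-X)]=P_\theta(\nabla\varphi\cdot vh)+o(|h|).$$
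By density, the same holds with $v_i$ in place of $\nabla\varphi$. Expanding the square now gives $\|X_h-X-v(X)h\|_2^2=o(|h|^2)$. ∎

## Appendix B. Proofs in section 4

After an affine change of parameter, we may assume $\theta_*=0$ and $G=I$. Constants may now depend on the model, the prior, $\sigma$ and $K$. They do not depend on $n$ or on the displacements. By Theorem 6 and (H1),
$$c|h|\le W(P_h,P_0)\le C|h|\qquad(h\in\Theta).\tag{B.1}$$

### B.1. Estimates for one increment

Let $X\sim P_0$ and $\|\xi\|_2\le\eta\le1$. Write $\Lambda_{h',h}$ for $\Lambda_{P_{h'},P_h}$, and set
$$T(h,h')=\psi(\Lambda_{h',h}(X+\xi)),\qquad V(h,h')=T(h,h')-T(0,h'),$$
$$u=|h|+\eta,\qquad s=|h|+|h'|+\eta.$$
All estimates in this subsection are uniform in the joint law of $(X,\xi)$.

**Lemma 14 (Moments).** *For all $h,h'\in\Theta$,*
$$|\mathbb EV|+\mathbb EV^2\le Cu^{1/2}s^{3/2}.\tag{B.2}$$
*If $s\to0$ and $|h-h'|\ge\epsilon(|h|+|h'|)$ for a fixed $\epsilon>0$, then*
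$$\mathbb EV=h\cdot\mathbb E[v(X)^{\mathsf T}\xi]-\tfrac12|h|^2+o(s^2),\qquad\|V-h\cdot\Phi(X)\|_2=o(s).\tag{B.3}$$

*Proof.* Let $f=\Lambda_{h',0}$ and $f'=\Lambda_{h',h}$. Proposition 3, (2.7) and the Poincaré inequality give
$$|P_0(f'-f)|\le C|h|^{1/2}s^{3/2},\qquad\|f'-f\|_{P_0}^2\le C|h|s,\qquad\|f\|_{P_0}+\|f'\|_{P_0}\le Cs.$$
The function $\chi(x)=x-\psi(x)$ satisfies $|\chi(x)-\chi(y)|\le|x-y|(|x|+|y|)/B$. This proves (B.2) when $\xi=0$.

By (2.1), (2.7) and (3.1), replacing $X$ by $X+\xi$ changes each truncated likelihood ratio by a variable $\delta T$ with
$$\mathbb E|\delta T|+\mathbb E(\delta T)^2\le Cs\eta.\tag{B.4}$$
So (B.2) holds in general.

For (B.3), write $\Lambda=\Lambda_{h',h}$, $k=h-h'$, $T=T(h,h')$ and $\zeta=\Lambda(X+\xi)-\Lambda(X)$. Theorem 6 and (2.1) give
$$\|\Lambda(X)-k\cdot\Phi(X)\|_2=o(s),\qquad\mathbb E|\zeta-k\cdot v(X)^{\mathsf T}\xi|=o(s^2).$$
The event $\Omega=\{|\Lambda(X)|+|\zeta|>\sqrt s\}$ has probability $O(s)$. Since $\Phi$ and $v$ are fixed square-integrable functions, it follows that
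$$\mathbb E[\Lambda(X)^2;\Omega]+\mathbb E[|\zeta|;\Omega]=o(s^2).$$

For small $s$, outside $\Omega$ we have $T=\Lambda(X)+\zeta$ and $\zeta^2\le\sqrt s\,|\zeta|$. On $\Omega$, (3.1) gives
$$|T-\Lambda(X)-\zeta|+|T-\Lambda(X)|^2\le C\big(\Lambda(X)^2+|\zeta|\big).$$
Consequently $\|T-k\cdot\Phi(X)\|_2=o(s)$, and
$$\mathbb ET=\tfrac12(|h'|^2-|h|^2)+k\cdot\mathbb E[v(X)^{\mathsf T}\xi]+o(s^2).\tag{B.5}$$
The pair $(0,h')$ always satisfies the separation condition with $\epsilon=1$. Subtracting its expansions proves (B.3). ∎

Put $\Gamma=\mathbb EV+\mathbb EV^2/\tau$. Since $|V|\le2B\le\tau$, we have $\mathbb Ee^{V/\tau}\le1+\Gamma/\tau$.

**Lemma 15 (Drift).** *There is $c>0$ such that, for every $\epsilon>0$ and all $h,h'\in\Theta$,*
$$\Gamma\le-c|h|^2+C_\epsilon\eta^2+u^{1/4}\big(\epsilon|h'|^{7/4}+C_\epsilon|h'|^2\big).$$

*Proof.* Let $w_h=W(P_h,P_0)$. Lemma 9 and antisymmetry give, with numerical constants independent of $A$,
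$$\mathbb EV\le-c(w_h^2\wedge B)+C(w_{h'}^2+\eta^2),\qquad\mathbb EV^2\le CB(w_h^2\wedge B+w_{h'}^2+\eta^2).$$
Take $A=\tau/B$ large. By (B.1) and the boundedness of $\Theta$,
$$\Gamma\le-c|h|^2+C|h'|^2+C\eta^2.\tag{B.6}$$
We distinguish three regions, using a large number $M$ and then a small number $\delta$.

*Region 1: $|h'|\ge Mu$.* By (B.2), $\Gamma+|h|^2\le CM^{-1/4}u^{1/4}|h'|^{7/4}$. Choose $M\geq 1$ so that $CM^{-1/4}\le\epsilon$.

*Region 2: $|h'|<Mu$, and either $|h|\ge\delta$ or $|h|\le\eta/\delta$.* In the first case $|h'|^2\le\delta^{-1/4}u^{1/4}|h'|^2$. In the second case $|h'|\le M(1+1/\delta)\eta$. In both cases (B.6) suffices.

*Region 3: $|h'|<Mu$ and $\eta/\delta<|h|<\delta$.* We claim that $\Gamma\le-|h|^2/100$ if $\delta$ is small. It is enough to prove $\limsup\Gamma/|h|^2\le-1/64$ along all sequences with $h\to0$, $\eta=o(|h|)$ and $h'=O(|h|)$. Passing to a subsequence, we may assume that $|h-h'|/|h|$ is either bounded below or tends to $0$.

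In the first case, (B.3) and (2.8) give $\Gamma\le(-\frac12+\sigma^2/\tau+o(1))|h|^2$.

In the second case, Theorem 6 gives $W(P_h,P_{h'})=o(|h|)$ and $W(P_h,P_0)=(1+o(1))|h|$. Apply (2.2) and (2.4) to $\Lambda=\Lambda_{h',h}$, followed by the Poincaré inequality. We get
$$|P_0\Lambda|\le\big(\tfrac{11}{24}+o(1)\big)|h|^2,\qquad\|\Lambda\|_{P_0}^2\le(\sigma^2+o(1))|h|^2.$$
The expansions in and before (B.5), applied to $(0,h')$, give $\mathbb ET(0,h')=(\frac12+o(1))|h|^2$ and $\mathbb ET(0,h')^2\le(\sigma^2+o(1))|h|^2$. By (3.1) and (B.4),
$$\limsup\frac\Gamma{|h|^2}\le-\frac1{24}+\frac{\sigma^2}{4B}+\frac{4\sigma^2}\tau\le-\frac1{64},$$
because $A\ge24$. ∎

### B.2. Rate of concentration

From now on $n\ge K$ and $\eta^2=K/n$. Let $V_t$ be the variable $V$ formed from $(X_t,\xi_t)$. By Definition 7,
$$\pi_t(dh)\propto e^{L_t(h)}\pi_0(dh),\qquad L_t(h)=\frac1\tau\sum_{j=1}^t\int V_j(h,h')\,\pi_{j-1}(dh').$$
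Lemmas 14 and 15 apply to $V_t$ conditionally on $\mathcal F_{t-1}$. Put $r_t^2=\int|h|^2\,\pi_t(dh)$.

**Lemma 16 (Posterior radius).** *We have $\mathbb Er_t^2\le C/(t+1)$ for $0\le t\le n$.*

*Proof.* Let $\beta=\max_{0\le t\le n}(t+1)\mathbb Er_t^2$, which is finite. Fix $1\le t\le n$, and let $\mathcal B=\{h\in\Theta:|h|\le t^{-1/2}\}$. By (H3), $\pi_0(\mathcal B)\ge ct^{-d/2}$.

Apply Theorem 8 with $\rho=\pi_0(\cdot\mid\mathcal B)$. Since $W(R_j,P_0)\le\eta$, (B.1) shows that $\sum_{j<t}r_j^2\le C(\log(2t)+x)$ with probability at least $1-e^{-x}$. Hence
$$\Big\|\sum_{j<t}r_j^2\Big\|_{8/7}\le C\log(2t).\tag{B.7}$$

Fix $\epsilon\in(0,1)$. Constants without a subscript will not depend on $\epsilon$. Let
$$H=\sum_{j<t}\big(\epsilon r_j^{7/4}+C_\epsilon r_j^2\big),\qquad\Xi=(t^{-1/8}H)^{8/7}.$$
Minkowski's inequality and (B.7) give $\|t^{-1/8}H\|_{8/7}\le8\epsilon\beta^{7/8}+C_\epsilon$. Thus $\mathbb E\Xi\le C\epsilon\beta+C_\epsilon$.

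By Jensen's inequality, Lemma 15 and successive conditioning,
$$\mathbb E\exp\big(L_t(h)+ct|h|^2-Cu^{1/4}H\big)\le C_\epsilon.$$
Young's inequality and $t\eta^2\le K$ give $Cu^{1/4}H\le\frac c2t|h|^2+C+C\Xi$. Multiply by $e^{-ct|h|^2/4}$ and integrate against the prior, whose density is bounded. Jensen's inequality for the logarithm then gives
$$\mathbb E\log\int e^{L_t(h)+ct|h|^2/4}\,\pi_0(dh)\le-\tfrac d2\log t+C\epsilon\beta+C_\epsilon.\tag{B.8}$$

On $\mathcal B$ we have $u\le Ct^{-1/2}$. So (B.2) gives
$$\mathbb EL_t(h)\ge-Ct^{-1/4}\sum_{j<t}\big(t^{-3/4}+(\mathbb Er_j^2)^{3/4}\big)\ge-C-C\beta^{3/4}.$$
Restricting the integral to $\mathcal B$ and using Jensen's inequality, we obtain
$$\mathbb E\log\int e^{L_t}\,d\pi_0\ge-\tfrac d2\log t-C-C\beta^{3/4}.\tag{B.9}$$

The difference of the left sides of (B.8) and (B.9) is
$$\mathbb E\log\int e^{ct|h|^2/4}\,d\pi_t\ge\tfrac c4\,t\,\mathbb Er_t^2.$$
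Taking the maximum over $t$ gives $\beta\le C\epsilon\beta+C\beta^{3/4}+C_\epsilon$. Choose $\epsilon$ with $C\epsilon\le1/2$. ∎

### B.3. Proof of Theorem 12

Put $\Delta_n=\sqrt n\,\widehat\theta_n$, which is bounded in probability, and define
$$\widetilde L_n(z)=L_n(z/\sqrt n),\qquad L_n^*(z)=\big(z\cdot\Delta_n-\tfrac12|z|^2\big)/\tau.$$
Fix $N>0$, and take $n$ so large that $z/\sqrt n\in\Theta$ for $|z|\le N$.

*Step 1: expansion of the log-likelihood.* We prove that
$$\mathbb E\int_{|z|\le N}|\widetilde L_n-L_n^*|\,dz\to0.\tag{B.10}$$
Let $h=z/\sqrt n$, let $b_t$ be as in (4.3), and set
$$e_t(h,h')=\big|\mathbb E_{t-1}V_t-h\cdot b_t+\tfrac12|h|^2\big|+\mathbb E_{t-1}\big(V_t-h\cdot\Phi(X_t)\big)^2,$$
$$\mathcal E_n(z)=\sum_{t\le n}\mathbb E\int e_t(h,h')\,\pi_{t-1}(dh').$$
Split the sum
$$\sum_{t\le n}\Big(\int V_t(h,h')\,\pi_{t-1}(dh')-h\cdot\Phi(X_t)-h\cdot b_t+\tfrac12|h|^2\Big)$$
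into its predictable and martingale parts. Their $L^1$ norms are at most $\mathcal E_n(z)$ and $\mathcal E_n(z)^{1/2}$, respectively. In view of (4.3), it suffices to show that $\int_{|z|\le N}\mathcal E_n\,dz\to0$.

By (B.2), we always have $e_t\le Cu^{1/2}s^{3/2}$. Fix $M\ge1$. If $|h'|>M/\sqrt n$, then
$$e_t\le C_NM^{-1/4}n^{-1/8}|h'|^{7/4}.$$
By Lemma 16, these values of $h'$ contribute at most $C_NM^{-1/4}$ to $\mathcal E_n(z)$.

If $|h'|\le M/\sqrt n$, then $e_t\le C_{N,M}/n$. For each fixed $\epsilon>0$, (B.3) gives $e_t=o(1/n)$ uniformly, except when $|z-\sqrt n\,h'|<\epsilon(N+M)$. For each $h'$, the exceptional values of $z$ have volume at most $C_{N,M}\epsilon^d$. Integrating first in $z$, we find
$$\limsup_{n\to\infty}\int_{|z|\le N}\mathcal E_n\,dz\le C_NM^{-1/4}+C_{N,M}\epsilon^d.$$
Let $\epsilon\to0$ and then $M\to\infty$. This proves (B.10).

*Step 2: exponentiation.* Since $V_t$ is bounded, (B.2) gives $\mathbb E_{t-1}e^{2V_t/\tau}\le1+Cu^{1/2}s^{3/2}$. By Jensen's inequality and successive conditioning, for $|z|\le N$,
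$$\mathbb Ee^{2\widetilde L_n(z)-F_n}\le1,\qquad\text{where }F_n=C_N\Big(1+n^{-1/4}\sum_{t<n}r_t^{3/2}\Big).$$
Lemma 16 shows that $\mathbb EF_n$ is bounded. Hence $\int_{|z|\le N}e^{2\widetilde L_n}\,dz$ is bounded in probability. The same is true for $L_n^*$.

Now use $|e^a-e^b|\le(e^a+e^b)(1\wedge|a-b|)$, the Cauchy–Schwarz inequality and (B.10). They give
$$\int_{|z|\le N}\big|e^{\widetilde L_n}-e^{L_n^*}\big|\,dz\to0\quad\text{in probability}.$$

*Step 3: normalization and tails.* The prior density is continuous and positive at $0$, and $\int_{|z|\le N}e^{L_n^*}\,dz$ is bounded away from zero. Compare the posterior law of $z=\sqrt n\,h$ with the Gaussian law of mean $\Delta_n$ and covariance $\tau I$. By Step 2, their conditional laws on $\{|z|\le N\}$ are at total variation distance $o_{\mathbb P}(1)$.

Both laws have second moments bounded in probability, by Lemma 16 and the tightness of $\Delta_n$. Outside the ball, their masses and first absolute moments are therefore $O_{\mathbb P}(1/N)$, uniformly in $n$ and $N\ge1$. Letting $N\to\infty$ gives convergence in total variation and convergence of the difference of the means. These are the two assertions of the theorem. ∎
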